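\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Pseudo-Weight Gap Above the Tree Bound\\ for LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pseudo-codewords of small pseudo-weight, on the
additive white Gaussian noise channel, of a low-density parity-check
(LDPC) code with girth at least $g\ge6$ and column weights at least
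$\gamma\ge2$. Xia and Fu proved that a pseudo-codeword whose
pseudo-weight equals the tree bound $d_L$ is a multiple of a
codeword. First, we show that every minimal pseudo-codeword that is
not a multiple of a codeword has pseudo-weight at least
$\frac43d_L$ if $g/2$ is even, and at least $d_L+(d_L-1)/\gamma$ if
$g/2$ is odd and $\gamma\ge3$. Then, for even $g/2$ and $\gamma$
sufficiently large in terms of $g$, we raise $\frac43$ to $\frac32$.
The resulting bounds $\gamma+2$ for $g=6$ and $3\gamma$ for $g=8$
and large $\gamma$ are best possible. It follows that linear
programming (LP) decoding is asymptotically optimal whenever the
minimum distance lies below the applicable bound, and not only when
it equals $d_L$. Finally, a gap is obtained for codes of girth~4 in
terms of the largest overlap of two columns.
\end{abstract}

{\bf Index Terms:}\quad LDPC codes, linear programming (LP)
decoding, fundamental cone, pseudo-weight spectrum gap, girth,
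stopping sets.

\section{Introduction}

The linear programming (LP) decoder of Feldman, Wainwright and
Karger \cite{fwk} optimizes over the fundamental polytope of a
parity-check matrix, which also arises in the graph-cover analysis
of iterative decoding by Vontobel and Koetter \cite{vk}. On the
additive white Gaussian noise (AWGN) channel, its errors at high
signal-to-noise ratio are governed by the minimal pseudo-codewords
of small pseudo-weight. Those that are multiples of codewords also
affect maximum-likelihood (ML) decoding. The others account for the
whole loss of LP decoding, so one would like to know how small their
pseudo-weight can be.

Tanner \cite{tanner} bounded the minimum distance from below by a
number $d_L$ that depends on the girth and the column weight.
Orlitsky {\sl et al.} \cite{ouvz} extended this tree bound to
stopping sets, and Kelley, Sridhara, Xu, and Rosenthal
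\cite{ksxr}\cite{ks} extended it to pseudo-weights. Xia and Fu
\cite[Theorem 1]{xf} showed that only multiples of codewords have
pseudo-weight exactly $d_L$. Their theorem does not say how close to
$d_L$ the other minimal pseudo-codewords can come, and it gives the
asymptotic optimality of LP decoding only when the minimum distance
is $d_L$.

Two other lines of work are close to ours. Vontobel {\sl et al.}
\cite{vsktv} and Smarandache and Vontobel \cite{sv} introduced the
pseudo-weight spectrum gap. For codes from projective and Euclidean
planes they showed that it is non-negative and computed it in small
cases. For $PG(2,q)$ they also obtained the bound $\frac43(q+2)$ for
certain pseudo-codewords with entries in $\{0,1,2\}$. Hashemi and
Banihashemi \cite{hb1}\cite{hb2} grew the tree from a check node to
bound the size of non-elementary trapping and stopping sets. For a
stopping set that meets a check three times, this count gives a
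number $d_N>d_L$. It concerns only supports, and a pseudo-weight can
be much smaller than the size of the support.

In this paper we prove a gap above $d_L$ for every girth $g\ge6$,
with no assumption on the entries of the pseudo-codeword. We show
that $d_N$ itself bounds the pseudo-weight of every minimal
pseudo-codeword that is not a multiple of a codeword, provided that
$g/2$ is odd and the column weights are at least 3, or that $g/2$ is
even and the column weights are large in terms of $g$. For all
column weights at least 2, the bound $\min\{d_N,\frac43d_L\}$ holds.
Section~2 fixes the notation. Section~3 states the results, with
examples on their sharpness and use. Section~4 contains the proofs,
and Section~5 lists what remains open.

\section{Preliminaries}

Let $C$ be a binary linear code with length $n$, minimum distance
$d$ and parity-check matrix $H$, and let $A_d$ count its codewords
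of weight $d$. The girth of $H$ is the girth of its Tanner graph. We
identify a check node $f$ with the support of its row. For
$\bx\in\mathbb R^n$ and a set $U$ of positions, write
$\bx(U)=\sum_{i\in U}x_i$, and let $\one_U$ be the indicator vector
of $U$. The \emph{fundamental cone} $K(H)$ consists of the
non-negative vectors $\bx$ with
\begin{equation}\label{cone}
2x_i\le \bx(f)\qquad\mbox{for every check $f$ and every $i\in f$}.
\end{equation}
Its elements are the \emph{pseudo-codewords}.

\begin{Definition}
The extreme rays of $K(H)$ are called edges, and $M(H)$ is the set
of edges. A non-zero vector on an edge is a minimal pseudo-codeword.
The (AWGN) pseudo-weight of $\bx\ne\mathbf 0$, and of the ray that
it spans, is $w_P(\bx)=\|\bx\|_1^2/\|\bx\|_2^2$. Its minimum on
$K(H)\setminus\{\mathbf 0\}$ is $d_P(H)$, and $B_P(H)$ edges attain
it.
\end{Definition}

By the triangle inequality for $\|\cdot\|_2$, the minimum is always
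attained on an edge. A \emph{stopping set} is a set $U$ that meets
no check in exactly one position; equivalently, $\one_U\in K(H)$.
Let $s(H)$ be the least size of a nonempty stopping set and $T_s(H)$
the number of stopping sets of that size. Then
$d_P(H)\le s(H)\le d$. LP decoding is \emph{asymptotically optimal}
if the ratio $P_{LP}/P_{ML}$ of the word error probabilities of the
two decoders tends to 1 as the noise variance tends to 0.

\begin{Definition}
A non-zero codeword is elementary if its support meets every check
in $0$ or $2$ positions. A pseudo-codeword $\bx$ is roundable if,
for some $\theta\ge0$, the set $\{i:x_i>\theta\}$ is the support of
an elementary codeword $\bc$.
\end{Definition}

\begin{Lemma}\label{round}
If $\bx$ is roundable with codeword $\bc$, then
$\bx-\varepsilon\bc\in K(H)$ for all small $\varepsilon>0$. Hence a
roundable minimal pseudo-codeword is a multiple of an elementary
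codeword.
\end{Lemma}

\begin{proof}
It suffices to see that every constraint that is tight at $\bx$ is
tight at $\bc$. If $x_i=0$, then $c_i=0$. If $2x_i=\bx(f)$, then
$x_i$ is a largest entry on $f$. So either $\bc$ vanishes on $f$, or
$c_i=1$ and $\bc(f)=2$.
\end{proof}

\begin{Example}\label{theta}
\emph{Join two checks by three internally disjoint paths, each
containing $k\ge2$ variable nodes. This Tanner graph has column
weight 2 and girth $4k$. A pseudo-codeword is constant on each path,
and its three values obey the triangle inequalities. The values
$(3,2,1)$ give a roundable pseudo-codeword. The values $(2,1,1)$
give one that is not roundable, and its pseudo-weight is $8k/3$.}
\end{Example}

\section{Main Results}

Let $g\ge6$ be even and let $\gamma\ge2$. Put $\beta=\gamma-1$,
$k=\lfloor g/4\rfloor$, and
\begin{equation}\label{ab}
a=1+\beta+\cdots+\beta^{k-1},\qquad
b=\begin{cases}\beta^k,&g/2\mbox{ odd},\\0,&g/2\mbox{ even}.\end{cases}
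\end{equation}
The tree bound and the bound for non-elementary stopping sets are
$d_L=2a+b$ and $d_N=3a+b$. Define
\[
d_G=\min\{d_N,\tfrac43d_L\}.
\]
Since $\beta^k=(\beta-1)a+1$, we have
\[
d_G=\begin{cases}
d_N=d_L+(d_L-1)/\gamma,&g/2\mbox{ odd and }\gamma\ge3,\mbox{ or }g=6,\\
\frac43d_L,&g/2\mbox{ even}.
\end{cases}
\]

\begin{Theorem}\label{th1}
Let $H$ have girth at least $g\ge6$ and column weights at least
$\gamma\ge2$. Then every non-zero $\bx\in K(H)$ with $w_P(\bx)<d_G$
is roundable. In particular, every minimal pseudo-codeword with
pseudo-weight less than $d_G$ is a multiple of an elementary
codeword.
\end{Theorem}

\begin{Remark}
Theorem $\ref{th1}$ contains {\rm\cite[Theorem 1]{xf}} for
$\gamma\ge2$. Indeed, if $w_P(\bx)=d_L$, then
$\bx=\varepsilon\bc+\by$ with $\by\in K(H)$ by Lemma $\ref{round}$.
The tree bound $\|\bv\|_2\le\|\bv\|_1/\sqrt{d_L}$ holds for both
summands and is an equality for their sum. So the summands are
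proportional.
\end{Remark}

For even $g/2$, the value $d_N$ is reached when the column weights
are large.

\begin{Theorem}\label{th2}
For every $g\ge8$ divisible by $4$ there is a number $\gamma_0(g)$
such that, for $\gamma\ge\gamma_0(g)$, Theorem $\ref{th1}$ holds
with $d_N=\frac32d_L$ in place of $d_G$.
\end{Theorem}

Some condition on $\gamma$ is needed for the rounding statement,
since Example~\ref{theta} has $\gamma=2$ and $8k/3=\frac43d_L$. The
next example shows that Theorem~\ref{th1} for $g=6$ and
Theorem~\ref{th2} for $g=8$ are best possible, even for minimal
pseudo-codewords.

\begin{Example}\label{sharp}
\emph{Start with a check $\{p_1,p_2,p_3\}$. To link two positions
means to add a check consisting of just these two.}

\emph{(i) Add $\gamma-1$ positions, and link all pairs that are not
contained in $\{p_1,p_2,p_3\}$. The girth is 6 and the length is
$\gamma+2=d_N$.}

\emph{(ii) Instead, add disjoint sets $U_1,U_2,U_3$ of $\gamma-1$
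positions each. Link $p_j$ to every element of $U_j$, and every
element of $U_1$ to every element of $U_2\cup U_3$. The girth is 8
and the length is $3\gamma=d_N$.}

\emph{In both cases the minimum column weight is $\gamma$, and the
links force all entries of a pseudo-codeword to be equal. So the
all-one vector is a minimal pseudo-codeword of pseudo-weight $d_N$.
It violates the first parity check. It stays minimal in a
block-diagonal sum with any other matrix, which gives examples of
positive rate.}
\end{Example}

In the following two corollaries, $H$ is as in Theorem~\ref{th1}. We
put $d_*=d_N$ if Theorem~\ref{th2} applies, and $d_*=d_G$ otherwise.

\begin{Corollary}\label{co1}
The non-zero codewords of weight less than $d_*$, the nonempty
stopping sets of size less than $d_*$, and the edges of
pseudo-weight less than $d_*$ are in weight-preserving one-to-one
correspondence. Thus $d\le d_*$ implies $d_P(H)=s(H)=d$. If $d<d_*$,
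then also $B_P(H)=T_s(H)=A_d$, and on the AWGN channel with inputs
$\pm1$ and noise variance $\sigma^2$,
\begin{equation}\label{ratio}
1\le\frac{P_{LP}}{P_{ML}}\le
1+|M(H)|\exp\Big(-\frac{d_*-d}{2\sigma^2}\Big).
\end{equation}
\end{Corollary}

So LP decoding is asymptotically optimal throughout the range
$d_L\le d<d_*$. The case $d=d_L$, without the estimate
(\ref{ratio}), is \cite[Corollary 2]{xf}.

\begin{Example}
\emph{Consider the codes listed in \cite[Examples 2 and 3]{xf}. For
$LU(3,q)$ we have $\gamma=q$ and $g=8$, so $d_L=2q$. A minimal
pseudo-codeword that is not a multiple of a codeword has
pseudo-weight at least $8q/3$, and at least $3q$ for large $q$. For
the generalized polygon codes, where $\gamma=q+1$ and
$g\in\{8,12,16\}$, the corresponding bounds are $8a/3$ and $3a$,
with $a=q+1$, $q^2+q+1$ and $q^3+q^2+q+1$, respectively.}
\end{Example}

Let $n(\gamma,\ell)$ be the order of a cage, that is, of a smallest
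$\gamma$-regular graph with girth at least $\ell$. Dehghan and
Banihashemi \cite[Theorem 2]{db} identified $n(\gamma,g/2)$ as the
least weight of an elementary codeword. Our theorems carry this over
to pseudo-weights in the range below $d_*$.

\begin{Corollary}\label{co2}
If $H$ has uniform column weight $\gamma$, then
$d_P(H)\ge\min\{n(\gamma,g/2),d_*\}$. If $n(\gamma,g/2)\le d_*$,
then the least value of $d_P(H)$ over all $H$ with uniform column
weight $\gamma$ and girth at least $g$ is exactly $n(\gamma,g/2)$.
\end{Corollary}

\begin{Example}
\emph{With the cage orders in \cite{ej}, Corollary~\ref{co2}
replaces the tree bound by the optimal bound in the following
cases.}
\[
\begin{array}{c|cccccccc}
(\gamma,g)&(4,10)&(5,10)&(6,10)&(7,12)&(3,14)&(3,18)&(3,20)&(3,22)\\ \hline
d_L&17&26&37&86&22&46&62&94\\
\min d_P(H)&19&30&40&90&24&58&70&112\\
d_G&21&31&43&344/3&29&61&248/3&125
\end{array}
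\]
\end{Example}

We turn to matrices that may have girth 4. Suppose that two distinct
columns share at most $\lambda$ ones. Kashyap and Vardy \cite{kv}
obtained the bound $\gamma/\lambda+1$ for stopping sets. When
$\lambda$ divides $\gamma$, Xia and Fu \cite[Theorem 3]{xf} proved
it for pseudo-weights, with equality only for multiples of
codewords. There is a gap here too, and it needs no divisibility.

\begin{Theorem}\label{th3}
Let $H$ have column weights at least $\gamma\ge2$, and let any two
distinct columns share at most $\lambda\ge1$ ones. Then every
non-zero $\bx\in K(H)$ with $w_P(\bx)<(\gamma+1)/\lambda+1$ is
roundable. If such an $\bx$ is minimal, it is a multiple of an
elementary codeword.
\end{Theorem}

\section{Proofs of the Main Results}

The plan is to apply a tree inequality to $\bx$ and also to
pseudo-codewords obtained from $\bx$ by changing its entries through
a function $\varphi$. We write $\varphi(\bx)=(\varphi(x_i))_i$. The
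first lemma is the count of \cite{ks} and \cite{hb1}, with the
contribution of one check kept explicit.

\begin{Lemma}\label{tree}
Let $H$ be as in Theorem $\ref{th1}$. For every $\bv\in K(H)$, every
check $f$ and every $i\in f$,
\begin{equation}\label{P}
\|\bv\|_1\ge a\,\bv(f)+b\,v_i .
\end{equation}
\end{Lemma}

\begin{proof}
Call a walk \emph{reduced} if it never reverses its last step. Fix a
root in the Tanner graph. Distinct reduced walks from the root with
lengths less than $g/2$ have distinct ends. Let $V_j$ be the set of
variable nodes reached by reduced walks of length $j$. Suppose
$j\ge1$ and $j+2<g/2$. Each $p\in V_j$ lies in at least $\beta$
further checks, and by (\ref{cone}) the other entries of each of
these sum to at least $v_p$. Hence
\begin{equation}\label{level}
\bv(V_{j+2})\ge\beta\,\bv(V_j).
\end{equation}
If $g=4k$, take $f$ as the root and sum over
$V_1=f,V_3,\ldots,V_{2k-1}$. If $g=4k+2$, take $i$ as the root. Then
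$\bv(V_2)\ge\bv(f)+(\beta-1)v_i$. Sum over
$V_0,V_2,\ldots,V_{2k}$ and use $1+(\beta-1)a=b$.
\end{proof}

The second lemma is immediate from (\ref{cone}). It is the analogue
for $K(H)$ of a familiar way of making new metrics from old ones.

\begin{Lemma}\label{sub}
If $\varphi:[0,\infty)\to[0,\infty)$ is non-decreasing and
subadditive, then $\bx\in K(H)$ implies $\varphi(\bx)\in K(H)$. This
applies to every non-decreasing concave $\varphi$ with
$\varphi(0)=0$.
\end{Lemma}

The third lemma supplies a function that is not monotone. It is
suggested by the odd-set inequalities and the symmetry of the
fundamental polytope \cite{fwk}.

\begin{Lemma}\label{fold}
Let $\bx\in K(H)$ have entries at most $1$, and suppose that the
entries in any three positions of a common check sum to at most $2$.
Put $A=\{i:x_i>1/2\}$ and $z_i=\min\{x_i,1-x_i\}$. Then
$\bz\in K(H)$, and $\bz(f)\ge1$ for every check $f$ with
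$|f\cap A|\notin\{0,2\}$.
\end{Lemma}

\begin{proof}
If $f\cap A=\{u\}$, then $\bz(f)=1-2x_u+\bx(f)\ge1$. If
$|f\cap A|\ge3$, then three elements of $f\cap A$ contribute at
least $3-2=1$ to $\bz(f)$. In both cases $\bz$ satisfies
(\ref{cone}) at $f$, since $z_i\le1/2$. If $f\cap A=\emptyset$, then
$\bz=\bx$ on $f$. Finally, let $f\cap A=\{u,v\}$. By (\ref{cone}),
\[
|z_u-z_v|=|x_u-x_v|\le\bx(f\setminus A)=\bz(f\setminus A),
\]
which gives the constraints at $u$ and $v$. For $p\in f\setminus A$
we have $z_p=x_p\le2-x_u-x_v=z_u+z_v$.
\end{proof}

\subsection*{A. Proofs of Theorems \ref{th1} and \ref{th3}}

Both theorems follow from the next lemma, in which $a$ and $b$ need
not be given by (\ref{ab}).

\begin{Lemma}\label{key}
Let $H$ have no zero column. Suppose that real numbers $a>0$ and
$b\ge0$ satisfy $(\ref{P})$ for all $\bv\in K(H)$, all checks $f$
and all $i\in f$. If a non-zero $\bx\in K(H)$ is not roundable, then
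\[
w_P(\bx)\ge\min\{3a+b,\tfrac43(2a+b)\}.
\]
\end{Lemma}

\begin{proof}
If $b<a$, replace both numbers by $(2a+b)/3$. This lowers the right
side of (\ref{P}) by $(a-b)(\bv(f)-2v_i)/3\ge0$ and does not change
the claimed bound. So we may assume $r=b/a\ge1$. Put $W=r+3$ and
$S(\bv)=\|\bv\|_1/a$. We must prove $w_P(\bx)\ge aW$, and (\ref{P})
becomes
\begin{equation}\label{P2}
S(\bv)\ge\bv(f)+rv_i\ge(r+2)v_i .
\end{equation}

\emph{Two checks.} Scale $\bx$ by the largest factor for which the
hypotheses of Lemma~\ref{fold} hold, and take $A$ and $\bz$ from
that lemma. If some entry equals 1, let $f_0$ be a check containing
it and put $\alpha=0$. Otherwise some check $f_0$ has three entries
$1-\alpha$, $1-\alpha'$, $1-\alpha''$ with
\[
0<\alpha\le\alpha'\le\alpha'',\qquad \alpha+\alpha'+\alpha''=1.
\]
In either case $\alpha\le1/3$, one entry of $f_0$ is $1-\alpha$, and
its other entries sum to at least $1+\alpha$. In particular
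$A\ne\emptyset$. As $\bx$ is not roundable, some check $f_1$ has
$|f_1\cap A|\notin\{0,2\}$, and so $\bz(f_1)\ge1$. Let
$\zeta=\max_{i\in f_1}z_i\le1/2$.

Put $y_i=x_i(1-x_i)=z_i(1-z_i)$. The function $t(1-t)$ on $[0,1/2]$,
continued by the constant $1/4$, is non-decreasing and concave. So
$\by\in K(H)$ by Lemmas \ref{sub} and \ref{fold}. Let $s=S(\bx)$ and
$D=S(\by)$. Then $w_P(\bx)=as^2/(s-D)$, and our goal is
\begin{equation}\label{goal}
D\ge F(s),\qquad\mbox{where } F(t)=t(1-t/W).
\end{equation}
Note that $F$ decreases on $[W/2,\infty)$.

Apply (\ref{P2}) to $\bx$ at $f_0$, to $\bx$ at an element of
$f_1\cap A$, and to $\by$ at $f_1$. Since
$\by(f_1)\ge(1-\zeta)\bz(f_1)$, this gives
\begin{align}
s&\ge s_0:=r+2-r\alpha\ge2W/3,\label{s0}\\
s&\ge(r+2)(1-\zeta),\label{s1}\\
D&\ge h(\zeta):=(1-\zeta)(1+r\zeta).\label{Dh}
\end{align}
Set $\alpha_1=(r+2)/(r^2+6r+6)$. For $r\ge1$ we have
$\alpha_1\le3/13$.

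\emph{Case 1: $\alpha\ge\alpha_1$.} Applying (\ref{P2}) to $\by$ at
$f_0$ gives
\[
D\ge\alpha(1-\alpha)+\alpha'(1-\alpha')+(r+1)\alpha''(1-\alpha'').
\]
For fixed $\alpha$, the right side is concave in
$\alpha'\in[\alpha,(1-\alpha)/2]$. Its values at the endpoints are
\[
D_1=2\alpha(1-\alpha)+2(r+1)\alpha(1-2\alpha),\qquad
D_2=\alpha(1-\alpha)+\tfrac14(r+2)(1-\alpha^2).
\]
Using $WF(s_0)=(r+2-r\alpha)(1+r\alpha)$ and expanding, we find
\begin{align*}
W\big(D_1-F(s_0)\big)&=(1-3\alpha)(r^2+6r+6)(\alpha-\alpha_1),\\
4W\big(D_2-F(s_0)\big)&=(1-3\alpha)
 \big[(r+2)(r-1)(1-3\alpha)+2r(r+3)\alpha\big].
\end{align*}
Both are non-negative. Hence $D\ge F(s_0)\ge F(s)$.

\emph{Case 2: $\alpha<\alpha_1$ and $\zeta\le1/3$.} Put
$\zeta_1=1/(r+4)$ and $s_1=(r+2)(1-\zeta_1)\ge W/2$. We have the
identity
\begin{equation}\label{id}
W\big(h(\zeta)-F((r+2)(1-\zeta))\big)=(1-\zeta)\big(1-(r+4)\zeta\big).
\end{equation}
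If $\zeta\le\zeta_1$, then (\ref{goal}) follows from (\ref{s1}),
(\ref{Dh}) and (\ref{id}). If $\zeta_1\le\zeta\le1/3$, the concavity
of $h$ gives
\[
D\ge\min\{h(\zeta_1),h(1/3)\}=\min\{F(s_1),F(2W/3)\}.
\]
Here $s\ge2W/3$ by (\ref{s0}). Also $s\ge s_0\ge s_1$, because
$r\alpha_1\le(r+2)\zeta_1$. So (\ref{goal}) holds again.

\emph{Case 3: $\alpha<\alpha_1$ and $\zeta>1/3$.} Put
$\eta=1/2-\zeta\in[0,1/6)$. Since
$s+2F(s)=9W/8-2(s-3W/4)^2/W$, it is enough to show that
\[
E:=s+2D-\tfrac98W=s+2D-\tfrac32(r+2)+\tfrac38(r-1)
\]
is non-negative. We bound $E$ in two ways. First,
$2h(\zeta)=(r+2)/2+2\eta-2r\eta^2$. So (\ref{s0}) and (\ref{Dh}),
with $\alpha\le3/13$ and $\eta\le1/6$, give
\begin{equation}\label{E1}
E\ge(2\eta-2\eta^2-\alpha)+(r-1)\big(\tfrac38-\alpha-2\eta^2\big)
\ge\tfrac53\eta-\alpha .
\end{equation}

For the second bound, let $\tau(t)$ be the distance from $t$ to the
nearest multiple of $1/2$, and put
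\[
\psi(t)=t+\tau(t)\big(1-2\tau(t)\big).
\]
The function $\tau$ is subadditive with values in $[0,1/4]$, and
$u(1-2u)$ is non-decreasing and concave on that interval. So $\psi$
is subadditive. It is also non-decreasing, since its second term is
1-Lipschitz. Thus $\psi(\bx)\in K(H)$. The entries of $\bx$ on $f_0$
other than $1-\alpha$ sum to at least $1+\alpha$, so (\ref{P2})
yields
\[
S(\psi(\bx))\ge(r+1)\psi(1-\alpha)+\psi(1+\alpha)
=r+2+2\alpha-2(r+2)\alpha^2 .
\]
At $f_1$ it yields $S(\bz)\ge1+r\zeta=(r+2)/2-r\eta$. Now
$\psi(x_i)=x_i+z_i(1-2z_i)$, that is, $\bx+2\by=\bz+\psi(\bx)$.
Adding the last two estimates, we obtain
\begin{equation}\label{E2}
E\ge(2\alpha-6\alpha^2-\eta)+(r-1)\big(\tfrac38-\eta-2\alpha^2\big)
\ge\tfrac35\alpha-\eta ,
\end{equation}
where we used $2-6\alpha\ge8/13>3/5$ and
$\frac16+2(\frac3{13})^2<\frac38$. The right sides of (\ref{E1}) and
(\ref{E2}) cannot both be negative. Hence $E\ge0$.
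\end{proof}

Theorem~\ref{th1} now follows from Lemmas \ref{round}, \ref{tree}
and \ref{key}.

For Theorem~\ref{th3}, let $\bv\in K(H)$ and $i\in f$. Choose
$\gamma$ checks $f'$ containing $i$, one of which is $f$, and add
the numbers $\bv(f')-v_i$. Every position other than $i$ is counted
at most $\lambda$ times. So, by (\ref{cone}),
\[
\lambda(\|\bv\|_1-v_i)\ge\bv(f)-v_i+(\gamma-1)v_i .
\]
This is (\ref{P}) with $a=1/\lambda$ and
$b=(\gamma+\lambda-2)/\lambda\ge a$. Since
$3a+b=(\gamma+1)/\lambda+1$, Lemmas \ref{round} and \ref{key}
complete the proof.

\subsection*{B. Proof of Theorem \ref{th2}}

We use two facts from extremal graph theory. The first is the Moore
bound of Alon, Hoory and Linial \cite{ahl}: a graph with $N$
vertices, girth at least $2k$ and average degree $\bar d\ge2$
satisfies
\begin{equation}\label{moore}
N\ge2\sum_{j=0}^{k-1}(\bar d-1)^j\ge2(\bar d-1)^{k-1}.
\end{equation}
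The second is the following.

\begin{Lemma}\label{triples}
Fix $k\ge2$. A system of triples on $n$ points whose point--triple
incidence graph has girth at least $4k$ has $o(n^{k/(k-1)})$
triples.
\end{Lemma}

For $k=2$ this is the theorem of Ruzsa and Szemer\'edi \cite{rs},
and for $k=3$ it is due to Conlon, Fox, Sudakov and Zhao
\cite[Corollary 1.10]{cfsz}. These cases suffice for $g=8$ and
$g=12$. The lemma is only a tool here and we claim no priority for
it. A proof for all $k\ge3$ is given in Subsection~C.

Fix $g=4k$, and suppose that Theorem~\ref{th2} fails. Then there is
a sequence of pairs $(H,\bx)$ with $\gamma\to\infty$, in which $\bx$
is not roundable and $w_P(\bx)<3a$. Asymptotic notation refers to
this sequence; note that $a=(1+o(1))\gamma^{k-1}$. Scale $\bx$ so
that $\|\bx\|_1=2a$. By Lemma~\ref{tree}, $\bx(f)\le2$ for all $f$,
so Lemma~\ref{fold} applies. If no entry exceeds $1/2$, then
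$\bz=\bx$. Otherwise some check has $\bz(f)\ge1$. In both cases
$\|\bz\|_1\ge a$, in the second by Lemma~\ref{tree}. As
$x_i-z_i=\max\{2x_i-1,0\}$, we have
\begin{equation}\label{moments}
\sum_ix_i=2a,\qquad\sum_ix_i^2>\tfrac43a,\qquad
\sum_i\max\{2x_i-1,0\}\le a .
\end{equation}
In Steps 1--3 we show that $\bx$ is close to a multiple of the
indicator vector of a stopping set of size about $3a$. Step~4 shows
that such a vector has pseudo-weight at least $3a$.

\medskip
\emph{Step 1: few checks have much weight outside two positions.}
Let $\rho(f)$ be the sum of the entries of $\bx$ on $f$ other than
the two largest. Fix $\eta>0$, and call $f$ \emph{$\eta$-wide} if it
has an entry at least $\eta$ and $\rho(f)\ge\eta$. We claim that
there are $o(\gamma^k)$ such checks.

Otherwise, along a subsequence, we can choose
$N=\lceil\delta\gamma^k\rceil$ of them, with $\delta>0$ fixed. For
each chosen $f$, let $u_f$ be a position of a largest entry, and
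start with the set $f^\circ=f\setminus\{u_f\}$. Put
$c=\delta\eta/5$. As long as some position lies in at least one but
fewer than $c\gamma$ of the remaining sets, delete it from all of
them. Discard a set once it has fewer than two elements. A discarded
set has lost weight at least $\rho(f)\ge\eta$, and the total weight
lost is at most $c\gamma\|\bx\|_1$. So at most $2c\gamma a/\eta\le
N/2$ sets are discarded when $\gamma$ is large. Each surviving set
has at least two elements, and each of its elements lies in at least
$c\gamma$ surviving sets.

From a surviving check $f_0$, consider the reduced walks
\[
f_0,\;p_1,\;f_1,\;\ldots,\;p_{k-1},\;f_{k-1},\;u_{f_{k-1}}
\]
through surviving checks, with $p_j\in f_{j-1}^\circ\cap f_j^\circ$.
There are at least $|f_0^\circ|(c\gamma-1)^{k-1}$ of them. Their
length is $2k-1$, so their ends are distinct. At most $2a/\eta$
entries are at least $\eta$, and therefore $|f_0^\circ|=O(1)$. It
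follows that the surviving sets cover $O(N/\gamma)=O(\gamma^{k-1})$
positions. There are also only $O(\gamma^{k-1})$ positions $u_f$.
For each surviving $f$, form a triple from $u_f$ and two elements of
$f^\circ$. We get at least $\delta\gamma^k/2$ triples on
$O(\gamma^{k-1})$ points, and their incidence graph is a subgraph of
the Tanner graph. This contradicts Lemma~\ref{triples}.

\medskip
\emph{Step 2: the limiting distribution of the entries.} Place a
mass $x_i/a$ at the point $x_i$, for every $i$. Along a subsequence,
these measures on $[0,1]$ converge weakly to a measure $\pi$ of
total mass 2. Define $\nu$ on $(0,1]$ by $d\nu=d\pi/t$. By
(\ref{moments}),
\begin{equation}\label{lim}
\int t\,d\pi\ge\tfrac43,\qquad\int\max\{2t-1,0\}\,d\nu\le1 .
\end{equation}

Let $I=[t_1,t_2]$, where $t_1>0$, the endpoints are not atoms, and
$\nu(I)>0$. We claim that $\nu(I)\ge2$. The set $U=\{i:x_i\in I\}$
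satisfies $|U|/a\to\nu(I)$. For every check $f$ with
$|f\cap U|\ge2$, join the elements of $f\cap U$ by a path. The union
of these paths is a graph on $U$. A cycle in it does not lie in one
path, so it gives a closed reduced walk of at most twice its length
in the Tanner graph. Hence the graph has girth at least $2k$.

Take a small $\eta\in(0,t_1)$ such that the endpoints of
$I'=[t_1+\eta,t_2-\eta]$ are not atoms. Suppose that $f\cap U=\{u\}$
and $x_u\in I'$. Then $f$ is $\eta$-wide. Indeed, if $\rho(f)<\eta$,
then $x_u$ is one of the two largest entries on $f$. By (\ref{cone})
these differ by at most $\rho(f)$, so both lie in $I$, a
contradiction. By Step~1, the degrees of our graph therefore sum to
at least $\gamma\,|\{i:x_i\in I'\}|-o(\gamma^k)$. Since $\eta$ may
be arbitrarily small, the average degree is at least
$(1-o(1))\gamma$. Now (\ref{moore}) gives $\nu(I)\ge2$.

Shrinking $I$, we see that every point of the support of $\nu$ in
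$(0,1]$ is an atom of $\nu$-mass at least 2. By (\ref{lim}),
$\nu\ne0$. Let $t$ be its largest atom and put $p=\pi(\{t\})$. The
first inequality in (\ref{lim}) gives $t\ge2/3$. The second,
together with $\nu(\{t\})=p/t\ge2$, gives
\[
2t\le p\le\frac{t}{2t-1},\qquad\mbox{and so}\quad t\le\frac34 .
\]
Every other atom $t'$ of $\nu$ satisfies
$2t'\le\pi(\{t'\})\le2-p$. Hence
\[
\tfrac43\le pt+\tfrac12(2-p)^2 .
\]
The right side is convex in $p$. At $p=2t$ it equals
$2t^2+2(1-t)^2\le5/4$. At $p=t/(2t-1)$ it equals
\[
\frac43-\frac{3t-2}{2t-1}
\left(\frac{2-t}{3}-\frac{3t-2}{2(2t-1)}\right),
\]
and the bracket is at least $\frac5{12}-\frac14>0$. This forces
$t=2/3$ and $p=2$. Thus $\pi$ is concentrated at $2/3$.

\medskip
\emph{Step 3: every entry is close to $0$ or to the common value.}
Multiply $\bx$ by $3/2$. Now $\|\bx\|_1=3a$, and all but $o(a)$ of
this weight comes from entries in any fixed neighborhood of 1. For
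fixed $\Lambda\ge4$, let
\[
\varphi(t)=\min\{2,\;\Lambda t,\;1+\Lambda|t-1|\}.
\]
We check that $\varphi(\bx)\in K(H)$. Let $i\in f$. We may assume
that $\sum_{j\in f\setminus\{i\}}\varphi(x_j)<2$. If every term
equals $\Lambda x_j$, then the constraint at $i$ follows from
$\varphi(x_i)\le\Lambda x_i$. Otherwise one term equals
$1+\Lambda|x_j-1|$, and each remaining term $\varphi(x_p)$ is less
than 1 and so equals $\Lambda x_p$. The constraint then follows from
$\varphi(x_i)\le1+\Lambda|x_i-1|$ and
$|x_i-x_j|\le\bx(f\setminus\{i,j\})$.

The function $\varphi(t)/t$ is bounded, and it is continuous at 1
with value 1. So $\|\varphi(\bx)\|_1=(3+o(1))a$. By
Lemma~\ref{tree}, uniformly in $f$,
\begin{equation}\label{three}
\sum_{i\in f}\varphi(x_i)\le3+o(1).
\end{equation}
Thus $\varphi(x_i)\le\frac32+o(1)<2$, and every $x_i$ is within
$2/\Lambda$ of $\{0,1\}$. As $\Lambda$ is arbitrary, the entries are
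uniformly $1+o(1)$ on $A=\{i:x_i>1/2\}$ and uniformly $o(1)$ outside
$A$. Consequently $|A|=(3+o(1))a$.

If a check met $A$ exactly once, its other entries would sum to at
least $1-o(1)$, contradicting (\ref{three}) for $\Lambda=4$. So $A$
is a stopping set. Since $\bx$ is not roundable, some check meets
$A$ at least three times. Lemma~\ref{tree}, applied to $\one_A$,
gives
\begin{equation}\label{size}
|A|\ge3a .
\end{equation}

\medskip
\emph{Step 4: the exact bound.} Let $\Gamma$ be the graph on $A$
whose edges are the sets $f\cap A$ of size two. Its girth is at
least $2k$. Suppose that $u\in A$ lies in $m\ge1$ checks that meet
$A$ at least three times, and take one of them as the root in the
proof of Lemma~\ref{tree}. Then $|A\cap V_1|\ge3$ and
$|A\cap V_3|\ge3\beta+m-1$. By (\ref{level}),
$|A|\ge3a+(m-1)\beta^{k-2}$. Hence $m=o(\gamma)$, and $\Gamma$ has
minimum degree at least $(1-o(1))\gamma$.

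Let $U\subset A$ be nonempty with
$|U|\le|A|/2=(\frac32+o(1))\gamma^{k-1}$. By (\ref{moore}), the
subgraph induced on $U$ has average degree at most
$((3/4)^{1/(k-1)}+o(1))\gamma$. So at least $c'\gamma|U|$ edges
leave $U$, where $c'>0$ depends only on $k$. Rescale $\bx$ by a
factor $1+o(1)$ so that 1 is a median of its entries on $A$. Apply
the edge count to $\{i\in A:x_i>\theta\}$ for $\theta>1$ and to
$\{i\in A:x_i<\theta\}$ for $\theta<1$, and integrate over $\theta$.
This gives the first inequality in
\begin{equation}\label{poincare}
c'\gamma\sum_{i\in A}|x_i-1|\le\sum_{uv\in E(\Gamma)}|x_u-x_v|
\le\sum_{p\notin A}n_px_p ,
\end{equation}
where $n_p$ is the number of checks that contain $p$ and meet $A$.
The second inequality follows from (\ref{cone}). Since $A$ is a
stopping set, at least $n_p\beta^{k-2}$ reduced walks of length
$2k-2$ lead from $p$ into $A$. Their ends are distinct, so
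$n_p=O(\gamma)$.

Put $L=\sum_{p\notin A}x_p$. By (\ref{poincare}),
$\sum_{i\in A}|x_i-1|=O(L)$. The terms are uniformly $o(1)$, so
$\sum_{i\in A}(x_i-1)^2\le L$ for large $\gamma$. Finally we use the
elementary inequality $w_P(\bx)\ge2\|\bx\|_1-\|\bx\|_2^2$ (cf.\
\cite{sv}) and (\ref{size}):
\[
w_P(\bx)\ge|A|-\sum_{i\in A}(x_i-1)^2+\sum_{p\notin A}x_p(2-x_p)
\ge|A|\ge3a .
\]
This contradiction, together with Lemma~\ref{round}, proves
Theorem~\ref{th2}.

\subsection*{C. Proof of Lemma \ref{triples} for $k\ge3$}

We follow the strategy of \cite{cfsz}: many triangles force many
closed walks of a larger odd length when closed walks of even length
are scarce. We use eigenvectors in place of a regularity lemma. See
also \cite{zhang} for sparse removal lemmas for longer odd cycles.

Put $\ell=k-1\ge2$ and $q=n^{1/\ell}$. Suppose that, for a fixed
$\delta>0$ and arbitrarily large $n$, there are such systems with at
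least $\delta qn$ triples. Repeatedly delete a point that lies in
fewer than $\delta q$ triples, together with these triples. A
nonempty system remains, on $N\le q^\ell$ points, say. From a point
that lies in $m$ triples, reduced walks of length $2\ell$ in the
incidence graph reach at least $m(\delta q-1)^{\ell-1}$ distinct
points. Hence $N=\Theta(q^\ell)$, and every point lies in
$\Theta(q)$ triples.

Let $G$ be the graph in which two points are adjacent if they lie in
a common triple, and let $M$ be its adjacency matrix divided by $q$.
Let $\xi_1,\xi_2,\ldots$ be an orthonormal basis of eigenvectors of
$M$, with eigenvalues $\mu_1\ge|\mu_2|\ge|\mu_3|\ge\cdots$. The row
sums of $M$ are $O(1)$, and $\delta\le\mu_1=O(1)$.

\emph{Walk counts.} Let $u$ be at distance $j$ from $v$ in $G$,
where $1\le j\le\ell$. By the girth condition, all neighbors of $u$
are at distance $j+1$ from $v$, except the two in the last triple on
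a shortest path from $v$ to $u$. A closed walk of length $2\ell$ or
$2\ell+1$ from $v$ stays within distance $\ell$ and increases the
distance at most $\ell$ times. So there are $O(q^\ell)$ such walks,
and
\begin{equation}\label{traces}
\tr M^{2\ell}=O(1),\qquad\tr M^{2\ell+1}=O(1/q).
\end{equation}
Write $M^\ell=R+R'$, where $R$ accounts for the walks whose
consecutive steps use different triples. The entries of $R$ are at
most $q^{-\ell}$ by the girth condition, and the row and column sums
of $R'$ are $O(1/q)$. Multiplying by $M^{j-\ell}$, we obtain, for
fixed $j\ge\ell$ and every vector $\by$,
\begin{equation}\label{form}
|\by^TM^j\by|=O\big(\|\by\|_1^2/N+\|\by\|_2^2/q\big).
\end{equation}

\emph{Summability of the eigenvalues.} Fix $J$. For $i\le J$, obtain
$\xi_i'$ from $\xi_i$ by replacing the entries of modulus less than
$1/N$ by 0, and rounding the others toward 0 to signed powers of 2.
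The values of $\xi_1',\ldots,\xi_J'$ partition the points into
$O((\log N)^J)=o(q)$ classes. Let $\Pi$ be the orthogonal projection
onto the vectors that are constant on each class. Since
$\|\xi_i'\|_2\le1$, we have
$\|\Pi\xi_i\|_2\ge\xi_i^T\xi_i'\ge(1-1/N)/2\ge1/3$ for $i\le J$. As
$2\ell-2\ge\ell$, (\ref{form}) gives
\[
\sum_{i\le J}\mu_i^{2\ell-2}\le9\tr(\Pi M^{2\ell-2})
=9\sum_{{\rm classes}\ U}\frac{\one_U^TM^{2\ell-2}\one_U}{|U|}
\le C_1+o(1),
\]
where $C_1$ does not depend on $J$. Pass to a subsequence on which
each $\mu_i$ has a limit $\bar\mu_i$. Then
$\sum_i\bar\mu_i^{2\ell-2}\le C_1$.

\emph{A large set of similar points.} For a point $w$, define
\[
Y_w=\big(\sqrt N\,\mu_i^{\ell-1}\xi_i(w)\big)_{i\le J}\in\mathbb R^J .
\]
The mean square of the $i$-th coordinate over all $w$ is
$\mu_i^{2\ell-2}$. By (\ref{form}) with $j=\ell$ and $\by=\xi_1$, we
have $\|\xi_1\|_1=\Omega(\sqrt N)$. By the Cauchy--Schwarz
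inequality, there is then a constant $c>0$ such that the first
coordinate of $Y_w$ has modulus at least $c$ for at least $cN$
points $w$.

Choose $J_0\ge1$ with $\sum_{i>J_0}\bar\mu_i^{2\ell-2}<c^3/400$. Let
$J>J_0$ be fixed and let $N$ be large. Split $Y_w$ into its first
$J_0$ coordinates and its tail. By Markov's inequality, the tail has
norm at most $c/10$ for all but $cN/4$ points, and the first part
has squared norm at most $4(C_1+1)/c$ for all but $cN/4$ points. So
at least $cN/2$ points have all three properties. Cover the relevant
ball in $\mathbb R^{J_0}$ by finitely many sets of diameter $c/10$.
The pigeonhole principle gives a set $B$ of at least $\kappa N$
points, with $\kappa>0$ independent of $J$, such that
$\|Y_w\|_2\ge c$ and $\|Y_w-Y_{w'}\|_2\le3c/10$ for $w,w'\in B$.
Thus
\begin{equation}\label{inner}
Y_w^TY_{w'}\ge c^2/2\qquad(w,w'\in B).
\end{equation}

\emph{Closed walks of odd length.} Put $\mathbf h=M\one_B$. There
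are at least $2\delta\kappa qN$ ordered triples $(w,u,v)$ of the
system with $w\in B$. A given $u$ occurs in the second place of
exactly $qh_u$ of them. So at most $\delta\kappa qN/2$ of them have
$h_u<\delta\kappa/2$, and likewise for $v$. The remaining ones give
distinct ordered pairs $(u,v)$ of adjacent points. Therefore
\begin{equation}\label{cube}
\one_B^TM^3\one_B=\mathbf h^TM\mathbf h\ge(\delta\kappa)^3N/4 .
\end{equation}
Let $X$ be $M^3$ with the entries outside $B\times B$ replaced by 0.
All entries of $M$ are non-negative, so by (\ref{traces}),
\[
\sum_i\mu_i^{2\ell-2}\,\xi_i^TX\xi_i=\tr(XM^{2\ell-2})
\le\tr M^{2\ell+1}=o(1).
\]
By (\ref{inner}) and (\ref{cube}), the terms with $i\le J$ sum to
\[
\frac1N\sum_{w,w'\in B}(M^3)_{ww'}\,Y_w^TY_{w'}\ge c^2(\delta\kappa)^3/8 .
\]
To bound the other terms, let $p=(2\ell+1)/3$. The Schatten $p$-norm
does not increase on passing to a principal submatrix, or to the
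diagonal in an orthonormal basis. Hence
$\sum_i|\xi_i^TX\xi_i|^p\le\sum_i|\mu_i|^{2\ell+1}=O(1)$. By
(\ref{traces}),
\[
\sum_{i>J}|\mu_i|^{2\ell+1}\le|\mu_J|\tr M^{2\ell}=O(J^{-1/(2\ell)}).
\]
H\"older's inequality, with exponents $(2\ell+1)/(2\ell-2)$ and $p$,
shows that the sum of the terms with $i>J$ tends to 0 as
$J\to\infty$, uniformly in $N$. Since $c^2(\delta\kappa)^3/8$ does
not depend on $J$, taking first $J$ and then $N$ large gives a
contradiction.

\subsection*{D. Proofs of Corollaries \ref{co1} and \ref{co2}}

Let $U$ be a nonempty stopping set with $|U|<d_*\le d_N$. By
Lemma~\ref{tree}, no check meets $U$ three or more times. So
$\one_U$ is an elementary codeword, and the checks that meet $U$
form a graph on $U$. Each component supports a codeword, and so has
at least $d_L$ vertices. As $2d_L\ge d_N$, the graph is connected.
Every pseudo-codeword supported in $U$ is therefore constant on $U$,
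and $\one_U$ spans an edge of $K(H)$. Conversely, every edge of
pseudo-weight less than $d_*$ is spanned by a codeword, by Theorem
\ref{th1} or \ref{th2}, and the support of a codeword is a stopping
set. This proves Corollary~\ref{co1} apart from (\ref{ratio}).

Assume that the zero codeword is sent, as the all-one signal, and
that $\by$ is received. Apart from ties, which have probability 0,
LP decoding fails exactly when $\by^T\bx<0$ for some minimal
pseudo-codeword $\bx$, and ML decoding fails exactly when
$\by^T\bc<0$ for some codeword $\bc$ \cite{fwk}\cite{sv}. For a
given $\bx$ this event has probability $Q(\sqrt{w_P(\bx)}/\sigma)$,
where $Q$ is the Gaussian tail function. Hence
\[
0\le P_{LP}-P_{ML}\le|M(H)|\,Q(\sqrt{d_*}/\sigma),\qquad
P_{ML}\ge Q(\sqrt d/\sigma).
\]
Since $e^{t^2/2}Q(t)$ is decreasing, (\ref{ratio}) follows.

If the column weight is uniformly $\gamma$, the graph of an
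elementary codeword is $\gamma$-regular with girth at least $g/2$.
This gives the bound in Corollary~\ref{co2}. The edge--vertex
incidence matrix of a cage has only constant pseudo-codewords, so it
has $d_P(H)=n(\gamma,g/2)$.

\section{Conclusions}

For girth at least 6 and column weights at least 2, every minimal
pseudo-codeword of pseudo-weight less than $\min\{d_N,\frac43d_L\}$
is a multiple of a codeword. The threshold is $d_N$ when $g/2$ is
odd and $\gamma\ge3$, and it can be raised to $d_N$ when $g/2$ is
even and $\gamma\ge\gamma_0(g)$. LP decoding is asymptotically
optimal for every code whose minimum distance is below the
threshold.

Two questions remain. The proof of Theorem~\ref{th2} uses
compactness and gives no explicit $\gamma_0(g)$; does the theorem
hold for all $\gamma\ge3$? Also, we have shown that $d_N$ is
attained by a minimal pseudo-codeword that is not a multiple of a
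codeword only for $g=6$ and $g=8$. We do not know the optimal
threshold for $g\ge10$ in general.

\end{document}
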